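# Platooning Through a Speed Drop: An Optimal Decentralized Feedback and the Exact Capacity of a Lane of Identical Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dense platoon that meets a lower speed limit must give up some speed, spacing, or flow. This study determines what the best safe control can achieve. We consider one lane of double-integrator vehicles with common acceleration and braking bounds, a speed limit profile that a single vehicle can drive, and a quadratic safe-distance rule that the brakes can enforce. This includes Gipps-type rules and, with sufficiently strong brakes, constant time headway.

Under a mild condition on the initial state, we show that a memoryless predecessor-following feedback keeps every vehicle, at every time, at least as far ahead as any safe control can, including a centralized one. When the equilibrium gap is affine in speed, and the limit is constant outside a bounded stretch and no higher after it than before, one scalar delay equation gives the exact capacity. It also gives the highest speed that a long platoon can hold at each location for each lower flow. The feedback attains both.

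Finally, for constant time headway and a monotone drop fed exactly at capacity, the least possible delay of the $n$th vehicle grows like $\sqrt n$ if the standstill distance is zero and like $\ln n$ otherwise. Both constants are determined.

## I. Introduction

Work zones, curves, and speed harmonization systems force vehicles to slow down at fixed locations. In dense traffic the slowdown can spread upstream and make travel times unreliable. A basic question about automation is how much of this effect control can remove, and how much communication is needed to remove it.

Arefizadeh, Talebpour, and Zelenko [1] sought a decentralized feedback that tracks a spatial velocity profile while holding a constant time headway, so that safety, flow, and travel time are guaranteed together. Besselink and Johansson [2] pointed out that these two tracking objectives conflict, and adopted a delay-based spacing policy. Speed reduction zones have also been treated by optimizing the acceleration of each vehicle in turn [3]. Recent controllers guarantee safety and forms of string stability under speed or input constraints [4], [5]. These studies analyze particular designs, and do not determine the best travel times or flow available to an arbitrary safe control.

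The closest optimality results concern Newell's constraint, under which a vehicle stays behind a delayed copy of its predecessor. There, advancing as far as possible is optimal [6], [7], and extremal trajectories with bounded acceleration can be constructed when the predecessor's trajectory is known [8]. For prescribed first-order car-following laws, Forcadel et al. [9] obtained the effective capacity of a local slowdown by homogenization, and Shen [10] constructed stationary profiles from a backward delay equation. We use comparison arguments and a backward equation of the same kind, but optimize over all controls of second-order vehicles whose safe distance depends on speed.

The main contribution of this study is to show that decentralization costs no travel time. On one lane, with common input bounds and under the assumptions of Section III, one feedback minimizes the arrival time of every vehicle at every location. The feedback is a continuous-time form of the safe-speed rule of Gipps [11] and Krauss et al. [12]. To our knowledge, its optimality among all safe controls is new. For an affine equilibrium gap and a bounded stretch of varying limit, we then determine the capacity and the trade-off between flow and speed. For a monotone drop under constant time headway, we also determine the unavoidable delay at capacity.

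Section II explains why the tracking problem has to be reformulated. Section III states the results, and Sections IV–VI prove them. Section VII gives an example, Section VIII discusses the findings, and Section IX concludes.

## II. Motivation

Let $x_i$ and $y_i$ be the position and speed of vehicle $i$, let $v_d$ be the velocity profile, and let $T$ be the time headway. The target curve of [1] consists of the states with $y_i=v_d(x_i)$ and $x_{i-1}-x_i=Ty_i$.

Suppose that two vehicles stay on this curve while passing from a constant speed $v_0$ to a constant speed $v_1<v_0$. Both solve $\dot x=v_d(x)$, so their trajectories differ by a constant time lag. This lag equals $T$ before the drop. The spacing error is therefore
$$x_i(t+T)-x_i(t)-T\dot x_i(t)=\int_0^T(T-s)\,\ddot x_i(t+s)\,ds. \tag{1}$$
Its integral over time is $T^2(v_1-v_0)/2<0$, a contradiction.

Thus no control keeps a platoon on the target curve through a speed drop. In particular, the exponential decay of the larger error asserted in [1, Lemma 1] cannot hold in general. Its proof presumes a solution that obeys one of the two error equations at all times, and such a solution need not exist.

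Accordingly, we treat the speed limit and the safe distance as inequalities and ask for the fastest motion that respects them. It is not evident that each vehicle should go as fast as it currently may. With bounded acceleration, a vehicle might gain by holding back for a running start. If the safe distance depends on the predecessor's speed, such a maneuver might also help the vehicles behind it. We show that neither effect occurs.

## III. Problem Statement and Main Results

Consider a finite or infinite platoon $i=0,1,\ldots$, with vehicle $0$ in front:
$$\dot x_i=y_i,\qquad \dot y_i=u_i,\qquad -b\le u_i\le a. \tag{2}$$
The constraints are
$$0\le y_i\le v_d(x_i),\qquad x_{i-1}-x_i\ge L+\max\{0,\;Ty_i+\gamma y_i^2-cy_{i-1}^2\}, \tag{3}$$
where the second applies for $i\ge1$ and $L$ is the standstill distance. Two assumptions are made throughout.

- **(A1)** The profile $v_d$ is Lipschitz, has infimum $v_{\min}>0$ and supremum $v_{\max}<\infty$, and satisfies $-b\le v_dv_d'\le a$ almost everywhere.
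- **(A2)** $T>0$, $L\ge0$, $0<a\le b$, $0\le c\le\gamma\le 1/(2b)$, and $b(T+2\gamma v_{\max})\ge v_{\max}$.

Assumption (A1) says that a single vehicle can drive the profile. The last inequality in (A2) is needed to maintain (3) when approaching a stopped vehicle.

The choice $c=\gamma=1/(2b)$ is a Gipps-type rule with reaction time $T$. The choice $c<\gamma=1/(2b)$ gives rules of the type used in [13]. In both cases the last inequality is automatic. The choice $c=\gamma=0$ is constant time headway and requires $b\ge v_{\max}/T$. The model of [1] has $c=\gamma=L=0$ and no prescribed input bound.

Set
$$p_i=x_i+cy_i^2,\qquad R(y)=L+Ty+\gamma y^2,\qquad D(y)=R(y)-cy^2 .$$
Then $D(y)$ is the equilibrium gap at speed $y$, and the safety margin is
$$\sigma_i=p_{i-1}-x_i-R(y_i)=p_{i-1}-p_i-D(y_i). \tag{4}$$
We put $p_{-1}=\sigma_0=+\infty$.

**Definition 1.** A solution of (2) is a *safe motion* if it satisfies (3) for all $t\ge0$.

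**Definition 2.** A state is *regular* if it satisfies (3) and, for each $i\ge1$, either $y_{i-1}\le y_i$ or $x_{i-1}-x_i\ge D(y_{i-1})$.

Regularity only excludes starting close behind a faster vehicle. Every state satisfying (3) in which all speeds are equal is regular.

Let $V(h)=R^{-1}(h)\geq 0$ for $h\ge L$ and $V(h)=0$ for $h\le L$. Define
$$f(x,\pi)=\min\{v_d(x),\,V(\pi-x)\}. \tag{5}$$
The feedback is
$$u_i=\begin{cases}a,& y_i<f(x_i,p_{i-1}),\\ -b,& y_i>f(x_i,p_{i-1}).\end{cases} \tag{6}$$
As usual for a relay, solutions may take any $u_i\in[-b,a]$ when equality holds. The feedback uses only the local limit, the gap, and the speeds of the vehicle and its predecessor.

**Theorem 1.** *Assume (A1) and (A2), and let the initial state be regular. Then the following statements hold.*

1. *(Safety) The closed loop (2), (6) has a solution for all $t\ge0$, and every solution is safe. A gap that initially exceeds $L$ always exceeds $L$.*
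2. *(Optimality) The solution is unique, and every safe motion $\tilde x$ with the same initial state satisfies*
$$\tilde x_i(t)\le x_i(t)\qquad\text{for all } i \text{ and all } t\ge0 .$$
3. *(Inexact implementation) Let $\delta\ge0$, let $K=1+6v_{\max}/(aT)$, and let $\hat v\le v_d$ satisfy (A1). Let $x$ be any safe motion that uses $u_i=a$ at almost every time when $y_i<\hat v(x_i)$ and $\sigma_i>\delta$. Then $\tilde x_i\le x_i$ for every motion $\tilde x$ that is safe with $(\hat v,L+K\delta)$ in place of $(v_d,L)$ and has $\tilde x_i(0)\le x_i(0)$, $\tilde y_i(0)\le y_i(0)$ for all $i$.*
4. *(No undershoot) If all vehicles start at a common speed of at least $v_{\min}$, then $y_i\ge v_{\min}$ at all times in the closed loop.*

The constant $K$ does not depend on the platoon length. Hence the errors of a safe smoothed or sampled implementation cost no more than a fixed tightening of the constraints.

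For the capacity we add a third assumption.

- **(A3)** $\gamma=c$, so that $D(y)=L+Ty$. Moreover, $v_d=v_0$ on $(-\infty,0]$ and $v_d=v_1\le v_0$ on $[\ell,\infty)$, where $\ell>0$.

The profile need not be monotone on $[0,\ell]$. Let $\tau_1=T+L/v_1$. For $\tau\ge\tau_1$, let $X_\tau$ solve
$$\dot X(t)=f\big(X(t),\,X(t+\tau)+c\dot X(t+\tau)^2\big),\qquad X(t)=\ell+v_1t\ \text{ for } t\ge0. \tag{7}$$
The prescribed part satisfies the equation because $v_1\tau\ge D(v_1)$. It extends uniquely to all $t<0$ by solving a scalar Lipschitz differential equation on successive intervals of length $\tau$.

**Definition 3.** A period $\tau\ge\tau_1$ is *feasible* if $X_\tau$ is unbounded below. The infimum of the feasible periods is $\tau^*$. For feasible $\tau$, the profile $w_\tau$ is defined by $w_\tau(X_\tau(t))=\dot X_\tau(t)$.

Lemma 3 below shows that $w_\tau$ is well defined and positive. Let $t_n$ be the first time at which $x_n\ge\ell$.

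**Theorem 2.** *Assume (A1)–(A3). Then the following statements hold.*

1. *(Bound on flow) We have $\tau_1\le\tau^*\le T+L/v_{\min}$, and every $\tau>\tau^*$ is feasible. Every safe motion of an infinite platoon with $x_i(0)\to-\infty$ satisfies $\liminf_n t_n/n\ge\tau^*$.*
2. *(Bound on speed) Let $\tau$ be feasible and $x<\ell$. If vehicles $0,\ldots,n$ of a safe motion pass $x$ at times $s_0,\ldots,s_n$, all faster than $w_\tau(x)$, then*
$$s_n-s_0\ge n\tau-\int_x^\ell\frac{d\xi}{w_\tau(\xi)} . \tag{8}$$
3. *(Attainment) Let $\tau>\tau^*$. There is a constant $C_\tau$ such that, from every regular state with $x_0(0)\le0$, the closed loop satisfies*
$$t_n\le\max_{0\le k\le n}\Big\{\frac{|x_k(0)|}{v_0}+(n-k)\tau\Big\}+C_\tau\qquad\text{for all } n. \tag{9}$$
*If $x_i(0)=-iv_0\tau$ and $y_i(0)=v_0$, then no vehicle slows down upstream of a fixed location. Moreover, $x_i(\cdot+i\tau)$ and its derivative converge locally uniformly to a time translate of $X_\tau$ and its derivative.*
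4. *(Short zones) If $L>0$, then $\tau^*=T+L/v_{\min}$ if and only if $v_d=v_{\min}$ on an interval of length $L+Tv_{\min}$.*

Thus the capacity is exactly $1/\tau^*$. By (9), a standing queue with gaps $L$ discharges at this full rate, so the closed loop has no capacity drop. Since $w_\tau(x)$ is continuous in $\tau$ (Lemma 3), items 2) and 3) identify it as the highest speed that all vehicles of an arbitrarily long platoon can have at $x$ when the flow is $1/\tau<1/\tau^*$.

The last result concerns a drop fed exactly at capacity. For $L=0$, this is a platoon that starts on the target curve of [1]. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Theorem 3.** *Assume (A1)–(A3) with $c=\gamma=0$. Let $v_d$ be nonincreasing, with $v_1=(1-\rho)v_0$ and $0<\rho<1$, so that $\tau^*=\tau_1$. Let $x_i(0)=-iv_0\tau_1$ and $y_i(0)=v_0$. The least value of $t_n$ over all safe motions, which (6) attains, behaves as follows when $n\to\infty$.*

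1. *If $L>0$, then*
$$t_n-n\tau_1=\frac{\rho}{\lambda}\ln n+O(\ln\ln n),\qquad\text{where } \lambda>0 \text{ solves } 1-e^{-\lambda\tau_1}=\lambda T .$$
2. *If $L=0$, then*
$$t_n-nT=\alpha T\sqrt n+o(\sqrt n),\qquad\text{where } \alpha>0 \text{ solves } \frac{\alpha\,\Phi(\alpha)}{\varphi(\alpha)}=\frac{\rho}{1-\rho}.$$

## IV. Proof of Theorem 1

Write $g_i=x_{i-1}-x_i$. We use three consequences of (A1) and (A2):

- The function $x+cv_d(x)^2$ is nondecreasing.
- $bR'(y)\ge y$ for $0\le y\le v_{\max}$.
- $\dot p_i=y_i(1+2cu_i)\ge0$ whenever $y_i\ge0$ and $u_i\ge-b$.

### A. Proof of item 1)

We proceed vehicle by vehicle. Given the predecessor's motion, (6) defines an upper semicontinuous differential inclusion with nonempty compact convex values and linear growth. Such an inclusion has a global solution [14, §7]. Since $f\ge0$, we have $u_i=a$ whenever $y_i<0$, so $y_i$ stays nonnegative.

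Suppose that $\min\{v_d(x_i)-y_i,\sigma_i\}$ is zero at time $s$ and negative on $(s,t)$. At each time in this interval, either $y_i>f(x_i,p_{i-1})$ or $y_i=0$. Hence, almost everywhere, either $u_i=-b$ or $y_i=u_i=0$. In particular, $y_i\le v_{\max}$.

In both cases $v_d(x_i)^2-y_i^2$ has nonnegative derivative, and
$$\dot\sigma_i=\dot p_{i-1}-y_i-R'(y_i)u_i\ge0 .$$
This is a contradiction. Therefore $y_i\le v_d(x_i)$ and $\sigma_i\ge0$ at all times.

Finally, if $y_i>y_{i-1}$, then $\sigma_i\ge0$ gives $g_i-L\ge Ty_i$. Thus $\dot g_i\ge-(g_i-L)_+/T$ at all times, which preserves both $g_i\ge L$ and $g_i>L$. $\blacksquare$

### B. Proof of items 2) and 3)

The proof rests on two lemmas. The first compares both $x$ and $p$ for first-order motions. The second shows that a vehicle at full acceleration cannot turn a small safety margin into a large one, which is why a running start is useless.

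**Lemma 1.** *Let $\tilde\pi\le\pi\le+\infty$ and $0\le\eta\le+\infty$ be functions on $[s,\infty)$. Let $x,\tilde x$ be $C^1$ functions with $\tilde x(s)\le x(s)$, whose derivatives $y,\tilde y$ satisfy*
$$y\ge\min\{f(x,\pi),\eta\},\qquad 0\le\tilde y\le\min\{f(\tilde x,\tilde\pi),\eta\}.$$
*Then $\tilde x\le x$ and $\tilde p\le p$ on $[s,\infty)$, where $p=x+cy^2$ and $\tilde p=\tilde x+c\tilde y^2$.*

**Proof.** The function $f$ is nondecreasing in $\pi$ and uniformly Lipschitz in $x$. Thus $\tilde y-y\le C|\tilde x-x|$, and Gronwall's inequality gives $\tilde x\le x$.

The inequality $\tilde p\le p$ is clear when $\tilde y\le y$. If $\tilde y>y$, then $y<\eta$, so $y\ge f(x,\pi)$. If $y\ge v_d(x)$, then
$$\tilde p\le\tilde x+cv_d(\tilde x)^2\le x+cv_d(x)^2\le p .$$
Otherwise $y\ge V(\pi-x)$, which gives $p+D(y)\ge\pi$. Since $0<\tilde y\le V(\tilde\pi-\tilde x)$, we also have $\tilde p+D(\tilde y)\le\tilde\pi$. As $D$ is increasing, $\tilde p\le p$. $\blacksquare$

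**Lemma 2.** *Consider a safe motion from a regular state. If $i\ge1$ and $u_i=a$ almost everywhere on $[s,t]$, then $\sigma_i(t)\le K\sigma_i(s)$.*

**Proof.** Put $d=\gamma-c$, $A=2ac$, $B=2ad$, and $\kappa=1+A$. By (A2), $A+B\le1$. Define
$$r(y)=\frac{aD'(y)}{\kappa},\qquad G(y)=R(y)-c\,(y+r(y))^2,\qquad \zeta=y_{i-1}-y_i-r(y_i).$$
Then $r'=B/\kappa$, and differentiation gives
$$G'=\frac ra-2cr'(y+r)=\frac1\kappa\Big[T\Big(1-\frac{AB}\kappa\Big)+2dy\Big(1-A-\frac{AB}\kappa\Big)\Big].$$
We have $AB\le1/4$, $AB/\kappa\le B$, and $1+r'\le2/\kappa$. With $\mu=T/3$, it follows that
$$\mu(1+r')\le G'(y)\le r(y)/a\qquad(y\ge0). \tag{10}$$

We claim that $\mu\zeta\le\sigma_i$ at all times. Let $J=g_i-G(y_i)-\mu\zeta$. By (10) and $u_{i-1},u_i\le a$,
$$\dot J=\zeta+r-\mu u_{i-1}-\big[G'-\mu(1+r')\big]u_i\ \ge\ \zeta+r-aG'\ \ge\ \zeta .$$
Thus $J$ increases while $\zeta>0$. When $\zeta=0$, we have $J=\sigma_i\ge0$. If $\zeta(0)>0$, regularity gives, at time zero,
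$$g_i\ge D(y_{i-1})\ge D(y_i)+T(y_{i-1}-y_i)\ge G(y_i)+\mu\zeta ,$$
so $J(0)\ge0$. Hence $J\ge0$ whenever $\zeta>0$. At such times $\sigma_i\ge g_i-G(y_i)\ge\mu\zeta$. The claim is trivial when $\zeta\le0$.

On $[s,t]$ we have $\dot\zeta=u_{i-1}-(1+r')a\le0$. Therefore
$$\dot\sigma_i\le\kappa y_{i-1}-y_i-aR'(y_i)=\kappa\zeta\le\kappa\zeta(s)\le\frac{6}{T}\,\sigma_i(s).$$
Since $t-s\le v_{\max}/a$, the lemma follows. $\blacksquare$

We now prove item 3). Let $\hat f$ be the function (5) formed with $\hat v$ and $L+K\delta$. Fix $i$ and $t$, and let $s$ be the last time in $[0,t]$ at which $y_i\ge\hat v(x_i)$ or $\sigma_i\le\delta$. If there is no such time, then $y_i(t)=y_i(0)+at$.

Otherwise $u_i=a$ on $(s,t)$, so $y_i^2-\hat v(x_i)^2$ is nondecreasing there. Together with Lemma 2, this shows that $y_i(t)\ge\hat v(x_i(t))$ or $\sigma_i(t)\le K\delta$. Either alternative gives $y_i\ge\hat f(x_i,p_{i-1})$ at time $t$. Thus
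$$y_i\ge\min\{\hat f(x_i,p_{i-1}),\,y_i(0)+at\}.$$
The competing motion satisfies
$$0\le\tilde y_i\le\min\{\hat f(\tilde x_i,\tilde p_{i-1}),\,y_i(0)+at\}.$$
Lemma 1, applied with $\hat f$, gives $\tilde x_i\le x_i$ and $\tilde p_i\le p_i$ by induction on $i$. This proves item 3).

Every closed-loop solution satisfies the hypothesis of item 3) with $\hat v=v_d$ and $\delta=0$. It therefore dominates every safe motion from the same state, including every other closed-loop solution. This proves item 2). $\blacksquare$

The argument also shows that the closed loop satisfies
$$y_i=\min\{f(x_i,p_{i-1}),\,y_i(0)+at\}. \tag{11}$$
The second entry can be omitted for $t\ge v_{\max}/a$. It can be omitted for all $t$ if $y_i(0)=v_d(x_i(0))$, because the time $s$ then always exists.

### C. Proof of item 4)

The statement holds for vehicle $0$ by (11). Suppose that $y_{i-1}\ge v_{\min}$ at all times. Initially $g_i\ge D(v_{\min})$. Whenever $g_i<D(v_{\min})$, we have
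$$R(y_i)\le g_i+cy_{i-1}^2<R(y_{i-1}),$$
so $\dot g_i>0$. Hence $g_i\ge D(v_{\min})$ at all times. It follows that $p_{i-1}-x_i\ge R(v_{\min})$, and (11) gives $y_i\ge v_{\min}$. $\blacksquare$

## V. Proof of Theorem 2

Write $X=X_\tau$, $Y=\dot X$, and $P=X+cY^2$. A superscript $+$ denotes evaluation at $t+\tau$. From now on, Lemma 1 is used with $\eta=+\infty$.

A *relaxed motion* is a family of $C^1$ trajectories with $x_i\le x_{i-1}$, $0\le y_i\le v_d(x_i)$, and $\sigma_i\ge0$. No acceleration bound is imposed. We prove items 1) and 2) for all relaxed motions.

### A. Proof of item 1)

**Lemma 3.** *The function $P$ is nondecreasing. If $\tau$ is feasible, then $Y>0$ everywhere and $x_i(t)=X(t-i\tau)$ is a relaxed motion. The functions $X_\tau$ and $\dot X_\tau$ depend continuously on $\tau$, locally uniformly in $t$.*

**Proof.** Argue backward over intervals of length $\tau$, assuming that $P^+$ is locally Lipschitz and nondecreasing. Then $Y$ is locally Lipschitz. Almost everywhere on the sets $\{Y=v_d(X)\}$ and $\{Y=0\}$, we have $\dot Y\ge-b$. Elsewhere $X+R(Y)=P^+$, so $R'(Y)\dot Y\ge-Y$, and again $\dot Y\ge-b$. Hence $\dot P\ge0$.

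The function $h=P^+-X-L$ satisfies $\dot h\ge-Y\ge-h_+/T$, so it stays positive once it is positive. Since $Y>0$ exactly when $h>0$, a zero of $Y$ forces $Y=0$ at all earlier times. For feasible $\tau$ we therefore have $Y>0$, and then (7) gives $X+R(Y)\le P^+$.

Continuity in $\tau$ follows from Gronwall's inequality and (7), applied backward on successive intervals of length $T\le\tau$. $\blacksquare$

**Lemma 4.** *Let $\tau>0$. Let $Z\in C^1(\mathbb R)$ satisfy $Z(t)=\ell+v_1t$ for $t\ge0$, and $\dot Z\ge f\big(Z,Z^++c(\dot Z^+)^2\big)$ everywhere. If $\theta\ge0$ and a relaxed motion has $x_i(0)\le Z(\theta-i\tau)$ for $0\le i\le n$, then $t_n\ge n\tau-\theta$.*

**Proof.** For $t\ge0$, the trajectory $Z(t+\theta)$ moves at the speed limit. Lemma 1 therefore applies to vehicle $0$ with $\pi=+\infty$, and then inductively to each follower. It gives $x_i(t)\le Z(t+\theta-i\tau)$. Finally, $Z<\ell$ on $(-\infty,0)$. $\blacksquare$

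Suppose that such a $Z$ is bounded below and that $x_i(0)\to-\infty$. Discard finitely many leading vehicles, so that the rest start below $\inf Z$. Lemma 4 then gives $\liminf t_n/n\ge\tau$.

If $\tau\ge\tau_1$ is not feasible, we may take $Z=X_\tau$. If $\tau<\tau_1$, take $\dot Z=v_1e^{kt}$ for $t<0$, with $k>0$ so small that
$$\tau e^{k\tau}+cv_1(e^{2k\tau}-1)\le\tau_1 .$$
For $t<0$, the increment of $Z+c\dot Z^2$ over $[t,t+\tau]$ is then at most $\tau_1\dot Z(t)\le D(\dot Z(t))$. This gives the differential inequality of Lemma 4, and $Z$ is bounded below.

Thus $\liminf t_n/n\ge\tau$ whenever $\tau<\tau_1$ or $\tau$ is not feasible. In particular, $\liminf t_n/n\ge\tau^*$.

A feasible $\tau'$ yields a relaxed motion with $t_n=n\tau'$, so every $\tau>\tau'$ is feasible. Likewise, uniform motion at speed $v_{\min}$ with gaps $D(v_{\min})$ has period
$$\bar\tau=T+L/v_{\min},$$
so every $\tau>\bar\tau$ is feasible. $\blacksquare$

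### B. Proof of item 2)

Shift time so that $s_0=0$, and let
$$\vartheta=X^{-1}(x)=-\int_x^\ell \frac{d\xi}{w_\tau(\xi)} .$$
The hypothesis implies $w_\tau(x)<v_d(x)$. Hence $P(\vartheta+\tau)=x+R(w_\tau(x))$.

We show by induction that $p_i(t)\le P(t-i\tau)$ for $t\ge s_i$. For $i=0$, this follows from Lemma 1 with $\pi=+\infty$. Suppose it holds for $i-1$. Since $s_i\ge s_{i-1}$,
$$P(\vartheta+\tau)<x+R(y_i(s_i))\le p_{i-1}(s_i)\le P(s_i-i\tau+\tau).$$
As $P$ is nondecreasing, $s_i-i\tau>\vartheta$. Thus $x_i(s_i)\le X(s_i-i\tau)$, and Lemma 1 completes the induction. The inequality $s_n-n\tau>\vartheta$ gives (8). $\blacksquare$

Apply (8) to the periodic motions of the previous subsection and let $n\to\infty$. This gives
$$w_\tau\ge w_{\tau'}\ \text{ for feasible }\tau'<\tau,\qquad w_\tau\ge v_{\min}\ \text{ for }\tau>\bar\tau. \tag{12}$$

### C. Proof of item 3)

We first show that, below capacity, the slowdown occupies a bounded stretch of the approach.

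**Lemma 5.** *We have $Y(t)=v_0$ for all sufficiently negative $t$ in each of the following cases:*

*(i) $X(s)\le0$ and $Y\ge m$ on $[s,s+\tau]$ for some $s$, where $0<m<v_0$ and $m\tau>D(m)$;*

*(ii) $\tau>\tau^*$.*

**Proof.** (i) If $t\le s$ and $Y\ge m$ on $[t,t+\tau]$, then (7) gives
$$Y(t)\ge m_1:=\min\{v_0,V(m\tau+cm^2)\}>m .$$
By continuity, $Y\ge m_1$ on all of $(-\infty,s]$. Repeat the argument with $m_1$ and $s-\tau$. Since $m\tau-D(m)$ is nondecreasing in $m$, the increments are bounded away from zero until $v_0$ is reached.

(ii) If $L=0$, then $\tau^*=\bar\tau=T$, and (12) lets us apply (i) with $m=v_{\min}/2$.

Let $L>0$. We claim that, for every feasible period $\tau$, the number $m=\liminf_{t\to-\infty}Y(t)$ satisfies
$$D(m)\le m\tau . \tag{13}$$
This is clear if $m=v_0$, so assume $m<v_0$. Put $g=X^+-X$. Then
$$g\ge D(Y)+c\big(Y^2-(Y^+)^2\big), \tag{14}$$
with equality when $X\le0$ and $Y<v_0$. Choose $\nu_k\to-\infty$ with $Y(\nu_k)\to m$. Equality in (14) gives $g(\nu_k)\le D(m)+o(1)$.

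Whenever $Y>Y^+$, (14) gives $D(Y)\le g$. Hence, as $t\to-\infty$,
$$\dot g=Y^+-Y\ge-\frac{(g-D(m))_+}{T}-o(1).$$
For fixed $S$, Gronwall's inequality in backward time gives $g\le D(m)+o(1)$ on $[\nu_k-S,\nu_k]$.

Let $\bar g$ and $\bar Y$ be the averages over this interval. Averaging (14) and the identity $g(t)=\int_t^{t+\tau}Y$ gives
$$D(\bar Y)\le\bar g+O(1/S),\qquad \bar g=\tau\bar Y+O(1/S).$$
The first relation and $\bar Y\ge m-o(1)$ show that $\bar Y=m+o(1)+O(1/S)$. Letting $k\to\infty$ and then $S\to\infty$ in the two relations proves (13).

Now apply (13) to a period $\tau'\in(\tau^*,\tau)$. Its lower limit $m'$ is positive and satisfies $m'\tau>D(m')$. By (12), case (i) applies to $X_\tau$ with $m$ slightly below $m'$. $\blacksquare$

By Lemma 5, the number
$$E_\tau=\sup_{t\le0}\,\big(X(t)-v_0t\big)\ge\ell$$
is finite. Put
$$C_\tau=\frac{E_\tau}{v_0}+\frac{v_{\max}}a,\qquad \theta=\max_{k\le n}\Big\{\frac{|x_k(0)|}{v_0}-k\tau\Big\}\ge0,$$
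and consider the relaxed motion $\tilde x_i(t)=X(t-i\tau-\theta-C_\tau)$. At time $v_{\max}/a$, for $i\le n$,
$$\tilde x_i\le-v_0(i\tau+\theta)\le x_i(0)\le x_i .$$
From that time on, the closed loop satisfies $y_i=f(x_i,p_{i-1})$. Lemma 1 gives $\tilde x_n\le x_n$, and hence $t_n\le n\tau+\theta+C_\tau$. This is (9).

Next let $x_i(0)=-iv_0\tau$ and $y_i(0)=v_0$. Extend the motion to negative times at speed $v_0$, and put $Z_i(t)=x_i(t+i\tau)$. By (11),
$$\dot Z_0=v_d(Z_0),\qquad \dot Z_i=f\big(Z_i,\,Z_{i-1}^++c(\dot Z_{i-1}^+)^2\big).$$
Let $\hat X$ be the translate of $X$ that equals $v_0t$ on a half-line $(-\infty,t_*]$, where $t_*\le0$. Lemma 1, started at sufficiently negative times, gives by induction
$$\hat X\le Z_{i+1}\le Z_i\le Z_0 .$$
Thus $Z_i=v_0t$ on $(-\infty,t_*]$ for every $i$. No vehicle slows down before the location $v_0t_*$.

The accelerations are uniformly bounded, so the $Z_i$ and their derivatives converge locally uniformly. The limit $Z_\infty$ satisfies the differential equation in (7), and $Z_\infty=v_1t+O(1)$ as $t\to\infty$.

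For large $t$, the function $v_1-\dot Z_\infty$ is nonnegative, integrable, and Lipschitz, so it tends to zero. Since $v_1\tau>D(v_1)$, the equation then forces $\dot Z_\infty=v_1$ for large $t$. By backward uniqueness, $Z_\infty$ is a translate of $X$. $\blacksquare$

### D. Proof of item 4)

If $v_{\min}=v_1$, both conditions hold. Assume $v_{\min}<v_1$, so that $\bar\tau>\tau_1$, and take $X=X_{\bar\tau}$. By (12) and continuity in $\tau$, we have $Y\ge v_{\min}$.

Suppose that the stated interval exists. Then $Y=v_{\min}$ on a time interval of length $\bar\tau$. Continuing backward at this speed solves (7), so $Y=v_{\min}<v_0$ at all earlier times. Lemma 5(ii) gives $\bar\tau\le\tau^*$, and equality follows from item 1).

Suppose that no such interval exists. If $Y(t)=v_{\min}<v_d(X(t))$ at some time $t$, then (7) gives
$$\int_t^{t+\bar\tau}Y+c(Y^+)^2=v_{\min}\bar\tau+cv_{\min}^2 .$$
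This forces $Y=v_{\min}$ on $[t,t+\bar\tau]$. Let $[s,s+\bar\tau]$ be the last time interval of this length on which $Y=v_{\min}$. The same argument shows that $v_d(X)=v_{\min}$ on $(s,s+\bar\tau]$, contrary to assumption.

Hence $Y>v_{\min}$ wherever $X\le0$. Since $L>0$, every $m>v_{\min}$ satisfies $m\bar\tau>D(m)$. The hypotheses of Lemma 5(i) therefore hold with strict inequalities for suitable $s$ and $m$. By continuity, they also hold for some $\tau<\bar\tau$. That period is feasible, so $\tau^*<\bar\tau$. $\blacksquare$

## VI. Proof of Theorem 3

By Theorem 1, it suffices to study the closed loop. By (11), it satisfies $\dot x_i=f(x_i,x_{i-1})$.

### A. Proof of item 1)

Let $\tau=\tau_1+\epsilon$ with $\epsilon>0$ small. Constants below do not depend on $\epsilon$ or $n$. Define $v_\tau=L/(\tau-T)$, and define $\lambda_\tau$ by $\int_0^\tau e^{-\lambda_\tau s}ds=T$. Then $v_1-v_\tau$ lies between two positive multiples of $\epsilon$, and $\lambda_\tau=\lambda+O(\epsilon)$.

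By (12), $v_1\le Y\le v_0$. In terms of $\psi=Y-v_\tau$, equation (7) reads
$$\psi(t)=\min\Big\{v_d(X(t))-v_\tau,\ \frac1T\int_t^{t+\tau}\psi\Big\}.$$
The integral operator is monotone and fixes $e^{-\lambda_\tau t}$. It maps the minimum of a positive constant and a positive multiple of this exponential to a function that is at least as large.

We know that $\psi=v_1-v_\tau$ for $t\ge0$, that $\psi\ge v_1-v_\tau$ everywhere, and that $v_d(X)=v_0$ for $t\le-\ell/v_1$. Compare backward in time by Gronwall's inequality, starting at $0$ for the upper bound and at $-\ell/v_1$ for the lower bound. For $s\ge0$ this gives
$$\min\{v_0,\,v_\tau+C^{-1}\epsilon e^{\lambda_\tau s}\}\le Y(-s)\le\min\{v_0,\,v_\tau+C\epsilon e^{\lambda_\tau s}\}.$$
Put $S_\epsilon=\lambda^{-1}\ln(1/\epsilon)$. Integration gives, uniformly in $s\ge0$,
$$X(-s)+v_0s=\rho v_0\min\{s,S_\epsilon\}+O(1). \tag{15}$$

In particular, $C_\tau=\rho S_\epsilon+O(1)$. Taking $\epsilon=1/n$ in (9) yields
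$$t_n-n\tau_1\le\frac\rho\lambda\ln n+O(1).$$

For the lower bound, choose $\epsilon$ so that $n\epsilon=\rho S_\epsilon$. Then $\ln(1/\epsilon)=\ln n-\ln\ln n+O(1)$. For large $n$ and all $i\le n$, we have $i\epsilon\le\rho\min\{i\tau,S_\epsilon\}$. By (15),
$$X(-i\tau)\ge-iv_0\tau_1-O(1).$$
Since $Y\ge v_1$, a fixed $\theta\ge0$ gives $x_i(0)\le X(\theta-i\tau)$ for all $i\le n$. Lemma 4 now yields $t_n-n\tau_1\ge\rho S_\epsilon-\theta$. $\blacksquare$

### B. Proof of item 2)

We compare the closed loop with the response of an exact time headway platoon to a fictitious leader. Let $\Gamma_i$ be a sum of $i$ independent exponential variables of mean $T$, with $\Gamma_0=0$. For $\beta\in\mathbb R$ and $t\ge0$, put
$$\xi_i(t)=v_0(t-iT)-\frac{v_0-v_1}{\Phi(\beta)}\,\mathbb E\,(t-\Gamma_i)_+ .$$
These functions are concave and satisfy
$$\xi_i(0)=x_i(0),\qquad \dot\xi_i\le v_0,\qquad T\dot\xi_i=\xi_{i-1}-\xi_i\quad(i\ge1).$$

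Let $q_i$ be the $\Phi(\beta)$-quantile of $\Gamma_i$, with $q_0=0$. Then $q_i$ increases with $i$, and $\dot\xi_i(q_i)=v_1$ for $i\ge1$. The central limit theorem and uniform integrability give
$$q_i=iT+\beta T\sqrt i+o(\sqrt i),\qquad \xi_i(q_i)=H(\beta)\,T\sqrt i+o(\sqrt i), \tag{16}$$
where
$$H(\beta)=v_1\beta-(v_0-v_1)\frac{\varphi(\beta)}{\Phi(\beta)} .$$
The function $H$ is strictly increasing, and its zero is $\alpha$.

Let $z_i$ equal $\xi_i$ on $[0,q_i]$ and continue with speed $v_1$ afterwards. Then $z_i$ is $C^1$, $z_i\ge\xi_i$, and $v_1\le\dot z_i\le v_0$.

*Case $\beta<\alpha$.* By (16), there is $C\ge0$ with $\xi_i(q_i)\le C$ for all $i$. The trajectory $z_i-C$ reaches speed $v_1$ before passing $0$, so it obeys the speed limit.

For $t\le q_i$, we have $z_{i-1}-z_i\ge\xi_{i-1}-\xi_i=T\dot z_i$. For $t\ge q_i$, the gap does not decrease and $\dot z_i=v_1$, so the same inequality holds. Lemma 1 gives $x_i\ge z_i-C$. Therefore
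$$t_n\le q_n-\xi_n(q_n)/v_1+O(1).$$

*Case $\beta>\alpha$.* By (16), there is $C\ge0$ with $\xi_i(q_i)+C\ge\ell+Tv_0$ for all $i$. The trajectory $z_0+C$ moves at the speed limit.

For $i\ge1$ and $t\le q_{i-1}$, we have $T\dot z_i=z_{i-1}-z_i$. At $t=q_{i-1}$ this implies $z_i+C\ge\ell$. From then on, $\dot z_i\ge v_1=v_d(z_i+C)$. Thus $\dot z_i\ge f(z_i+C,z_{i-1}+C)$ at all times, and Lemma 1 gives $x_i\le z_i+C$. Since $z_n(t)\le\xi_n(q_n)+v_1(t-q_n)$,
$$t_n\ge q_n-\xi_n(q_n)/v_1-O(1).$$

By (16), both bounds have the form
$$nT+\big(\beta-H(\beta)/v_1\big)T\sqrt n+o(\sqrt n).$$
Letting $\beta$ tend to $\alpha$ from each side completes the proof. $\blacksquare$

*Remark.* The equation for $\alpha$ has the form of Neumann's similarity condition for the Stefan problem [15], which suggested these comparison functions. Constant time headway diffuses speed along the platoon, and the entry into the slow zone acts as the free boundary.

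## VII. Example

The values in this section are evaluated from the formulas above, without simulation. Consider the parameters of [1]: $v_0=20$ m/s, $v_1=10$ m/s, $\ell=500$ m, $T=1$ s, and $L=c=\gamma=0$. Take the drop to be linear, with slope $-M=-0.02$ s$^{-1}$.

Exact tracking with period $\tau$ is safe precisely when
$$\tau\ge\max_x\int_x^{x+Tv_d(x)}\frac{d\xi}{v_d(\xi)}=\frac1M\ln\frac1{1-MT}\approx1.010\ \text{s}.$$
Evenly spaced arrivals at or below capacity therefore fall into three regimes.

- Up to about 3564 vehicles per hour, the profile is tracked exactly.
- Between this flow and 3600 vehicles per hour, the speeds settle on a lower profile $w_\tau$, and delays remain bounded.
- At the capacity of 3600 vehicles per hour, the least possible delay of vehicle $n$ is asymptotic to $0.506\sqrt n$ seconds.

With $L=7$ m, we get $\tau^*=1.7$ s and $\lambda\approx0.69$ s$^{-1}$. The least delay at capacity is then asymptotic to about $0.72\ln n$ seconds.

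## VIII. Discussion

A main concern of [1] was dependence on vehicle-to-vehicle communication. Theorem 1 shows that, in the present model, removing communication costs no vehicle any time. Early braking, grouping vehicles into batches, and lowering the limit upstream all produce safe motions, so none of them can advance any vehicle. Communication can improve travel time only by justifying a less demanding safety rule.

In contrast to constructions based on the predecessor's planned trajectory [3], [8], the feedback (6) needs only current measurements. In contrast to [9] and [10], the capacity and the profiles $w_\tau$ bound all safe controls, including nonstationary ones. For $L>0$, item 4) of Theorem 2 also identifies when the kinematic wave capacity $v_{\min}/(L+Tv_{\min})$ is exact. If every slowest stretch is shorter than one equilibrium gap, the true capacity is strictly larger.

The results have several restrictions. Optimality concerns position and arrival time, and does not extend to fuel use or comfort. Lemma 2 uses a common, constant acceleration bound, so it does not cover grades or a weak vehicle behind a strong one. Actuator lag is not modeled. For pure constant time headway, attainment is proved only when $b\ge v_{\max}/T$, although the impossibility statements remain valid for weaker brakes. Gipps-type rules need no such braking condition.

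## IX. Conclusion

For one lane of vehicles with common input bounds, a drivable profile, and an enforceable quadratic safety rule, one decentralized feedback is optimal for all vehicles at once from every regular state. When the equilibrium gap is affine and the profile satisfies (A3), it attains the exact capacity and the best sustainable speed profile at each lower flow. For a monotone drop under constant time headway, evenly spaced arrivals have bounded delay below capacity, while at capacity no safe control prevents the delay from growing. Extending these results to grades and unequal engines, where running starts may help, is left for future work.
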